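# The Worst-Case Radius of Convergence of the Douglas–Rachford Method for Two Transversal Sets of Positive Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close to a transversal intersection the Douglas–Rachford method has to be started. Suppose that two closed sets in a Euclidean space have reach at least $\tau$, and that within distance $\delta$ of a common point they are transversal at an angle whose sine is at least $\sigma$. Then the method converges linearly from every point within distance $\min\{\delta/15,\tau\sigma^2/1000\}$. We prove that the order $\sigma^2$ is optimal as $\sigma\to0$, already for a plane and a smooth surface in $\mathbb R^4$ on which alternating projections converge globally. We also treat the subspace $\mathbb R^m\times\{0\}$ and the graph of $\varepsilon G$, near a nondegenerate zero of a smooth map $G:\mathbb R^m\to\mathbb R^m$. If the singular values of the derivative at this zero are prescribed and rationally dependent, the worst-case radius has exact order $\varepsilon^{1/(N-2)}$. Here $N\ge3$ is the least length, beyond two, of an integer relation among them.

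**Mathematics Subject Classification:** Primary 65K10, 49M27; Secondary 34C29, 49J52, 90C26.

## 1 Introduction

In what follows, $X$ denotes a Euclidean space of finite dimension, and $A,B\subseteq X$ are closed sets with a common point. Write $d_A$ for the distance to $A$ and $P_A$ for the possibly set-valued nearest point map. The *Douglas–Rachford method* (DR) looks for a point of $A\cap B$ by iterating
$$
Tx:=\{x+b-a \mid a\in P_Ax,\ b\in P_B(2a-x)\}. \tag{1}
$$
A *DR sequence* is any sequence with $x_{n+1}\in Tx_n$ for all $n$. It converges to $\bar x$ with *$R$-linear rate* $\kappa<1$ if $\|x_n-\bar x\|=O(\kappa^n)$.

For convex sets, every DR sequence converges [11]. Without convexity, Hesse and Luke [10] obtained local linear convergence for an affine subspace and a superregular set that meet transversally. Phan [13, Theorem 4.3] extended this to two superregular sets. Further rate estimates are in [6, 12]. These theorems require a starting point sufficiently close to the intersection and, as Dao and Tam [7] observe, they say little about the region of convergence.

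We determine how far this closeness requirement can be relaxed. Reach, $\sigma$-transversality and the resonance order $N(\omega)$ are defined in Section 2.

* **(R1)** Let $A$ and $B$ have reach at least $\tau$ and be $\sigma$-transversal on $\mathbb B_\delta(w)$, where $w\in A\cap B$. Then DR converges $R$-linearly whenever $\|x_0-w\|\le\min\{\delta/15,\tau\sigma^2/1000\}$ (Theorem 4.1).

* **(R2)** The order $\sigma^2$ cannot be improved. For every small $\sigma$, there are a plane and a smooth surface in $\mathbb R^4$ that have reach at least $1$, are $\sigma$-transversal everywhere, and meet only at $0$. Alternating projections converge from every point. Yet DR fails to converge from an open set that fills a fixed fraction of a ball $\mathbb B_{C\sigma^2}(0)$ (Theorem 4.2).

* **(R3)** Let $A=\mathbb R^m\times\{0\}$ and let $B$ be the graph of $\varepsilon G$, where $G$ is smooth, $G(0)=0$, and $DG(0)$ has singular values $\omega_1,\dots,\omega_m>0$. If $N=N(\omega)$ is finite, then as $\varepsilon\to0$ the radius of convergence is at least of order $\varepsilon^{1/(N-2)}$ for every such $G$, and exactly of this order for some polynomial $G$. If $N(\omega)=\infty$, the radius eventually exceeds every positive power of $\varepsilon$ (Theorem 4.4).

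These results relate to earlier work as follows.

1. An explicit radius appears in [13, Remark 4.4]. For sets of reach $\tau$ with a linear regularity modulus of order $1/\sigma$, that formula gives order $\tau\sigma^8$. The proof of (R1) keeps the scheme of [10, 13], which combines an error bound with approximate firm nonexpansiveness. The gain comes from a defect that is summable along the sequence. The main contributions are (R2) and (R3).

2. For two subspaces, the rate of DR depends only on the smallest nonzero principal angle [1]. By (R3), the radius for curved sets depends on the *arithmetic* of all the principal angles. For $m=2$, its exponent is discontinuous at every rational value of $\omega_2/\omega_1$ (Example 5.1).

3. Nonconvergent DR sequences are known [2, 4], and Lyapunov functions give regions of convergence for a sphere and a line [3] and for graphs of scalar functions [7]. We know of no earlier matching bounds for the radius in terms of the angle.

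4. The tools behind (R2) and (R3) are classical: averaging [15], formal integrals of reversible systems [16], and Ważewski's connectedness argument. The instability is modelled on Cherry's $1{:}2$ resonance [5]. Arresting it by a nonlinear frequency shift is an idea from the theory of wave interactions [17]. Limit cycles of minimax algorithms were studied through differential equations in [9].

Section 2 collects definitions and one-step estimates. Section 3 reduces DR for nearly flat graphs to a differential equation. The main results are proved in Section 4, and Section 5 discusses their scope.

**Notation.** $\mathbb B_\delta(w)$ is the closed ball, and $\mathbb B_\infty(w)=X$. The graph of $g$ is $\operatorname{gra}g$, and "smooth" means $C^\infty$. For $k\in\mathbb Z^m$ we put $|k|:=\sum_j|k_j|$. Derivatives on $\mathbb C^m$ are taken in the real sense.

## 2 Preliminary results

### 2.1 Reach and transversality

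The proximal normal cone to $A$ at $a\in A$ is $N^{\rm prox}_A(a):=\operatorname{cone}(P_A^{-1}a-a)$. The limiting normal cone $N_A(a)$ consists of the limits of proximal normals at points of $A$ tending to $a$.

**Definition 2.1.** The set $A$ has *reach at least* $\tau>0$ if
$$
\langle u,y-a\rangle\le\tfrac1{2\tau}\|u\|\,\|y-a\|^2\qquad\text{for all } a,y\in A,\ u\in N_A^{\rm prox}(a). \tag{2}
$$
For $\sigma\in(0,1]$, the sets $A$ and $B$ are *$\sigma$-transversal on $S$* if
$$
\langle u,v\rangle\ge-\sqrt{1-\sigma^2}\,\|u\|\,\|v\|
$$
whenever $a\in A\cap S$, $b\in B\cap S$, $u\in N_A(a)$ and $v\in N_B(b)$.

Inequality (2) is a standard form of Federer's notion [8]. Strong regularity at $w$, in the sense of [13], amounts to $\sigma$-transversality on $\mathbb B_\delta(w)$ for some $\sigma,\delta>0$. Completing the square shows that the normals in the definition satisfy
$$
\|u+v\|\ge\sigma\max\{\|u\|,\|v\|\}. \tag{3}
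$$
Dilating both sets by $\lambda>0$ multiplies the reach and all DR sequences by $\lambda$, and leaves $\sigma$ unchanged.

**Lemma 2.2.** *Let $A$ and $B$ have reach at least $\tau$ and be $\sigma$-transversal on $\mathbb B_\delta(w)$, where $w\in\Omega:=A\cap B$. Let $\|x-w\|\le\delta/6$, $x_+\in Tx$ and $d:=d_\Omega(x)$. Then*

(i) *$\|x_+-y\|^2+\|x-x_+\|^2\le(1+112d/\tau)\|x-y\|^2$ for all $y\in\Omega$;*

(ii) *$\sigma d/2\le\|x-x_+\|\le4d$.*

*Proof.* Take $a,b$ as in (1). The vectors $u:=x-a$ and $v:=2a-x-b$ are proximal normals to $A$ at $a$ and to $B$ at $b$, and $x-x_+=a-b=u+v$. For $y\in\Omega$ and $t:=\|x-y\|$ we obtain in turn
$$
\|u\|\le t,\quad\|a-y\|\le2t,\quad\|2a-x-y\|\le3t,\quad\|v\|\le3t,\quad\|b-y\|\le6t.
$$
In particular $\|u\|\le d$, $\|v\|\le3d$, $\|a-w\|\le\delta/3$ and $\|b-w\|\le\delta$.

(i): Since $x=a+u=b+2u+v$, expansion gives
$$
\|x_+-y\|^2+\|x-x_+\|^2=\|x-y\|^2+2\langle u,y-a\rangle+2\langle v,y-b\rangle.
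$$
By (2), the last two terms sum to at most $(4+108)dt^2/\tau$.

(ii): The upper bound is already proved. Fix $\eta\in(0,\sigma)$ and let $(p,q)$ minimize the coercive function $\varphi(p,q):=\|p-q\|+\eta\|p-a\|$ on $A\times B$. Comparison with $(w,w)$ gives $\|p-q\|+\|p-a\|\le\|a-w\|$. Hence $p,q\in\mathbb B_\delta(w)$.

Suppose that $p\ne q$. As $q\in P_Bp$, the unit vector $e:=(p-q)/\|p-q\|$ lies in $N_B(q)$. A finite convex function that attains its minimum over $A$ at $p$ has a subgradient there in $-N_A(p)$ [14, Theorem 8.15]. Applied to $\varphi(\cdot,q)$, this yields $u'\in N_A(p)$ with $\|u'+e\|\le\eta$, contrary to (3).

Thus $p=q\in\Omega$, and $\eta\,d_\Omega(a)\le\varphi(p,q)\le\varphi(a,b)=\|a-b\|$. Letting $\eta\uparrow\sigma$ gives $\sigma d_\Omega(a)\le\|a-b\|$. Also $\sigma\|u\|\le\|a-b\|$ by (3). Now use $d\le\|u\|+d_\Omega(a)$. $\square$

### 2.2 A subspace and a graph

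Identify $X=\mathbb R^m\times\mathbb R^m$ with $\mathbb C^m$ through $z=s+i\rho$. For a smooth $g:\mathbb R^m\to\mathbb R^m$, define
$$
V_g(z):=-Dg(s)^{\top}\rho+i\,g(s).
$$
This field depends linearly on $g$. Part (i) below is the vector-valued form of [7, Lemma 3.5].

**Lemma 2.3.** *Let $A=\mathbb R^m\times\{0\}$ and $B=\operatorname{gra}g$, where $g$ is smooth and $g(0)=0$.*

(i) *If $z_+\in Tz$, then $\|z_+\|\le3\|z\|$ and*
$$
z_+=z+V_g(z_+). \tag{4}
$$

(ii) *If $(s_+,0)\in P_AP_B(s,0)$, then $\|s_+\|\le2\|s\|$ and*
$$
\|s\|\,\|s_+\|\ge\|s_+\|^2+\langle g(s_+),Dg(s_+)s_+\rangle.
$$

(iii) *If $Dg$ is $L$-Lipschitz, then $B$ has reach at least $1/L$. If the singular values of $Dg(s)$ are at least $\mu>0$ for $\|s\|\le\delta$, then $A$ and $B$ are $\mu/\sqrt{1+\mu^2}$-transversal on $\mathbb B_\delta(0)$.*

*Proof.* Since $0\in B$, every $b\in P_By$ satisfies $\|b\|\le2\|y\|$.

(i): We have $z_+=b+(0,\rho)$ with $b=(s_+,g(s_+))\in P_B(s,-\rho)$. This gives the norm bound and $\rho_+=\rho+g(s_+)$. The optimality condition for $b$ reads $s_+-s+Dg(s_+)^\top\rho_+=0$.

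(ii): Here the optimality condition is $s=s_++Dg(s_+)^\top g(s_+)$. Take the inner product with $s_+$.

(iii): Normals to $B$ at $(s,g(s))$ have the form $v=(-Dg(s)^\top p,p)$. The inner product of $v$ with $(s'-s,g(s')-g(s))$ is
$$
\langle p,g(s')-g(s)-Dg(s)(s'-s)\rangle\le\tfrac L2\|v\|\,\|s'-s\|^2.
$$
If $\|s\|\le\delta$ and $u$ is normal to $A$, then $|\langle u,v\rangle|\le\|u\|\,\|p\|\le\|u\|\,\|v\|/\sqrt{1+\mu^2}$. $\square$

**Definition 2.4.** The *resonance order* of $\omega\in(0,\infty)^m$ is
$$
N(\omega):=\inf\{|k| : k\in\mathbb Z^m,\ \langle k,\omega\rangle=0,\ |k|\ge3\}\in\{3,4,\dots,\infty\}.
$$

There are no relations of length one, and a relation of length two can be doubled. Hence, for $\ell\in\mathbb Z^m$,
$$
\langle\ell,\omega\rangle=0,\ \ 0<|\ell|<N(\omega)\quad\Longrightarrow\quad|\ell|=2,\ \ N(\omega)\le4,\ \text{ and two of the }\omega_j\text{ coincide}. \tag{5}
$$

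## 3 Reduction by averaging

Fix $\Lambda=\operatorname{diag}(\omega_1,\dots,\omega_m)$ with all $\omega_j>0$, and a polynomial map $Q:\mathbb R^m\to\mathbb R^m$ with $Q(0)=0$. In this section, $\varepsilon>0$ is small and
$$
A=\mathbb R^m\times\{0\},\qquad B=\operatorname{gra}(\varepsilon\Lambda+\varepsilon^2Q). \tag{6}
$$
With $Y:=V_Q$, equation (4) becomes
$$
z_+=z+i\varepsilon\Lambda z_++\varepsilon^2Y(z_+). \tag{7}
$$
On any fixed ball, $i\varepsilon\Lambda+\varepsilon^2Y$ is $\frac12$-Lipschitz for small $\varepsilon$. Together with $\|z_+\|\le3\|z\|$, this shows that $T$ is single-valued and continuous on any fixed ball once $\varepsilon$ is small.

Expand each component $Y_j$ in monomials $z^\alpha\bar z^\beta$, and call such a monomial *resonant* if $\langle\alpha-\beta,\omega\rangle=\omega_j$. Let $Y^{\rm res}$ retain only the resonant terms. The *averaged field* is
$$
F(z):=Y^{\rm res}(z)-\tfrac12\Lambda^2z.
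$$
For instance, a term $\gamma s_j^3$ in $Q_j$ contributes $\gamma(is_j^3-3s_j^2\rho_j)$ to $Y_j$ and nothing to the other components. Its resonant part is
$$
\tfrac{3i}{4}\gamma\,|z_j|^2z_j. \tag{8}
$$

**Definition 3.1.** A *reduction* of $F$ consists of an open set $U\subseteq\mathbb C^m\setminus\{0\}$, a smooth submersion $\Phi$ of $U$ onto an open set $W\subseteq\mathbb R^d$, and a smooth vector field $f$ on $W$, such that:

* $U$ and $\Phi$ are invariant under the rotations $e^{it\Lambda}$, $t\in\mathbb R$;
* compact subsets of $W$ have compact preimages;
* $D\Phi(z)F(z)=f(\Phi(z))$ for all $z\in U$.

**Lemma 3.2.** *Given a reduction, there is a smooth $\Theta:U\to\mathbb R^d$ such that $\Phi_\varepsilon:=\Phi+\varepsilon\Theta$ satisfies*
$$
\Phi_\varepsilon(Tz)=\Phi_\varepsilon(z)+\varepsilon^2f(\Phi(z))+O(\varepsilon^3)
$$
*as $\varepsilon\to0$, uniformly on compact subsets of $U$.*

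*Proof.* Let $z_+=Tz$. Since $z_+$ is bounded, substituting (7) into itself gives
$$
z_+=z+i\varepsilon\Lambda z+\varepsilon^2\big(Y(z)-\Lambda^2z\big)+O(\varepsilon^3)
=e^{i\varepsilon\Lambda}\Big(z+\varepsilon^2\big(Y(z)-\tfrac12\Lambda^2z\big)\Big)+O(\varepsilon^3).
$$
So $z_+\in U$ for small $\varepsilon$, and the invariance of $\Phi$ yields
$$
\Phi(z_+)=\Phi(z)+\varepsilon^2D\Phi(z)\big(Y(z)-\tfrac12\Lambda^2z\big)+O(\varepsilon^3). \tag{9}
$$
Define a polynomial map $\Psi$ by placing in $\Psi_j$ the term $ic\,z^\alpha\bar z^\beta/(\langle\alpha-\beta,\omega\rangle-\omega_j)$ for each nonresonant term $c\,z^\alpha\bar z^\beta$ of $Y_j$. Then
$$
\tfrac{d}{dt}\Big|_{t=0}e^{-it\Lambda}\Psi(e^{it\Lambda}z)=Y^{\rm res}(z)-Y(z).
$$
Put $\Theta(z):=D\Phi(z)\Psi(z)$. By invariance, $\Theta(e^{it\Lambda}z)=D\Phi(z)e^{-it\Lambda}\Psi(e^{it\Lambda}z)$. As $z_+=e^{i\varepsilon\Lambda}z+O(\varepsilon^2)$, it follows that
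$$
\Theta(z_+)=\Theta(z)+\varepsilon D\Phi(z)\big(Y^{\rm res}(z)-Y(z)\big)+O(\varepsilon^2).
$$
Multiply by $\varepsilon$ and add (9). $\square$

The next theorem turns equilibria of $f$ into statements about entire DR sequences.

**Theorem 3.3.** *Given a reduction, suppose that $f(\xi^*)=0$ and $\mathbb B_{\eta_0}(\xi^*)\subseteq W$, where $0<\eta_0<\infty$. Put $J:=Df(\xi^*)$ and $K:=\Phi^{-1}(\mathbb B_{\eta_0}(\xi^*))$. The following hold for all sufficiently small $\varepsilon$.*

(i) *If all eigenvalues of $J$ have negative real part, then every DR sequence starting in a certain nonempty open set, independent of $\varepsilon$, stays in $K$.*

(ii) *If $J$ is symmetric and invertible with exactly one positive eigenvalue, counted with multiplicity, then some DR sequence stays in $K$.*

(iii) *No DR sequence contained in $K$ converges.*

*Proof.* Write $y=y(z):=\Phi_\varepsilon(z)-\xi^*$ and $y_+:=y(Tz)$. By Lemma 3.2, there is $C$ such that for $z\in K$ and small $\varepsilon$,
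$$
y_+=y+\varepsilon^2(Jy+e),\qquad\|e\|\le C(\|y\|^2+\varepsilon). \tag{10}
$$
Moreover, $\Phi(Tz)=\xi^*+y+O(\varepsilon)$. Hence $Tz\in K$ whenever $z\in K$ and $\|y\|\le\eta_0/2$.

(i): By Lyapunov's theorem, there are an inner product and $c>0$ with $\langle Jy,y\rangle_*\le-2c\|y\|_*^2$. Thus $\|y+\varepsilon^2Jy\|_*\le(1-c\varepsilon^2)\|y\|_*$ for small $\varepsilon$. If $z\in K$ and $\|y\|_*\le\eta$, then
$$
\|y_+\|_*\le(1-c\varepsilon^2)\eta+C'\varepsilon^2(\eta^2+\varepsilon)\le\eta,
$$
provided that $\eta$ is fixed small and $\varepsilon$ is then taken small. So $T$ maps $\{z\in K:\|y(z)\|_*\le\eta\}$ into itself. For small $\varepsilon$, this set contains the nonempty open set $\{z\in U:\|\Phi(z)-\xi^*\|_*<\eta/2\}$.

(ii): Split $y=(y',y'')$ orthogonally, where $y'\in\mathbb R$ is the coordinate along the positive eigenspace. Let
$$
S:=\{z\in K:|y'|\le\eta,\ \|y''\|\le\eta\}.
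$$
Take $\eta$ small and then $\varepsilon$ small. As in (i), estimate (10) gives for $z\in S$
$$
Tz\in K,\qquad\|y''_+\|\le\eta,\qquad\text{and}\qquad y'=\pm\eta\ \Longrightarrow\ \pm y'_+>\eta. \tag{11}
$$
Hence a sequence leaving $S$ has $|y'|>\eta$ at its first exit.

Since $\Phi$ is a submersion, the segment $\xi^*+([-2\eta,2\eta]\times\{0\})$ lifts to a path in $K$ when $\eta$ is small. Along this path, $y$ differs from $\Phi-\xi^*$ by $O(\varepsilon)$. Therefore a subpath $\gamma:[0,1]\to S$ joins $y'=-\eta$ to $y'=\eta$.

Let $E_\pm$ be the set of $t$ for which the sequence starting at $\gamma(t)$ leaves $S$, with $\pm y'>\eta$ at its first exit. These sets are disjoint, and $0\in E_-$, $1\in E_+$ by (11).

They are also open in $[0,1]$. Indeed, let $t\in E_+$, and let its sequence $(z_j)$ exit at time $n$. Then $y'(z_n)>\eta$, and (11) forces $y'(z_j)>-\eta$ for all $j\le n$. These strict inequalities persist for nearby parameters, which therefore belong to $E_+$. The same argument applies to $E_-$. Since $[0,1]$ is connected, some $t$ lies in neither set. Its sequence never leaves $S$.

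(iii): The compact set $K$ omits $0$. By (7), the steps of a sequence in $K$ have length at least $c\varepsilon$ for some $c>0$. $\square$

## 4 Main results

We first give the general radius, then show that its order is optimal, and finally determine the effect of resonances.

### 4.1 DR for two sets of positive reach

**Theorem 4.1 (a radius of convergence).** *Let $A$ and $B$ have reach at least $\tau$ and be $\sigma$-transversal on $\mathbb B_\delta(w)$, where $w\in A\cap B$ and $\delta\in(0,\infty]$. Then every DR sequence with*
$$
\|x_0-w\|\le\min\Big\{\frac{\delta}{15},\frac{\tau\sigma^2}{1000}\Big\}
$$
*converges to a point of $A\cap B$ with $R$-linear rate $\kappa:=\sqrt{1-\sigma^2/8}$.*

*Proof.* Put $r:=\|x_0-w\|$ and $d_n:=d_{A\cap B}(x_n)$. We show by induction that
$$
d_n\le\kappa^nr,\qquad\|x_n-w\|^2\le r^2\exp\Big(\frac{112}{\tau}\sum_{j<n}d_j\Big). \tag{12}
$$
This is clear for $n=0$. Assume it up to $n$. Since $1-\kappa\ge\sigma^2/16$, the exponent in (12) is at most $1.792$, and $e^{1.792}<25/4$. Thus $\|x_n-w\|\le5r/2\le\delta/6$, and Lemma 2.2 applies to $x_n$.

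Part (i) of that lemma, with $y=w$, gives the second inequality in (12) for $n+1$. With $y\in P_{A\cap B}x_n$, parts (i) and (ii) give
$$
d_{n+1}^2\le\big(1+0.112\,\sigma^2-\sigma^2/4\big)d_n^2\le\kappa^2d_n^2.
$$
This completes the induction. Finally, $\|x_{n+1}-x_n\|\le4r\kappa^n$, so the sequence converges with $R$-linear rate $\kappa$. Its limit lies in $A\cap B$ because $d_n\to0$. $\square$

### 4.2 DR for a plane and a surface

**Theorem 4.2 (the order $\sigma^2$ is optimal).** *Let $A=\mathbb R^2\times\{0\}\subset\mathbb R^4$. There are constants $C,\sigma_0>0$ and a nonempty open set $\mathcal O\subset\mathbb R^4$ with the following property. For every $\sigma\in(0,\sigma_0)$, some smooth map $\mathbb R^2\to\mathbb R^2$ has a graph $B$ such that:*

(i) *$A\cap B=\{0\}$, both sets have reach at least $1$, and they are $\sigma$-transversal on $\mathbb R^4$;*

(ii) *every sequence with $x_{n+1}\in P_AP_Bx_n$ converges $R$-linearly to $0$;*

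(iii) *every DR sequence starting in $\sigma^2\mathcal O$ satisfies $C\sigma^2\le\|x_n\|\le2C\sigma^2$ for all $n$, and neither $(x_n)$ nor $(P_Ax_n)$ converges.*

*Proof.* *Step 1: the averaged field.* In (6), take
$$
\Lambda=\operatorname{diag}(1,2),\qquad Q(s)=\big(-8s_1s_2-\tfrac85s_1^3,\ 4s_1^2\big).
$$
The quadratic part of $Q$ contributes $-8is_2z_1-8s_1\rho_2$ to $Y_1$ and $8s_1\rho_1+4is_1^2$ to $Y_2$. The resonant quadratic monomials are $\bar z_1z_2$ in $Y_1$ and $z_1^2$ in $Y_2$. Their coefficients are $2i$ and $-i$. Using (8) for the cubic term, we get
$$
F_1=-\tfrac12z_1+2i\bar z_1z_2-\tfrac{6i}5|z_1|^2z_1,\qquad F_2=-2z_2-iz_1^2.
$$

*Step 2: a stable equilibrium.* On $U:=\{z_1\ne0\}$, define $\Phi=(\xi_1,\xi_2,\xi_3)$ by
$$
\zeta=\xi_1+i\xi_2:=2iz_2\bar z_1/z_1,\qquad\xi_3:=2|z_1|^2.
$$
The map $z\mapsto(\Phi(z),z_1/|z_1|)$ is a diffeomorphism from $U$ onto the product of $W:=\{\xi_3>0\}$ with the unit circle. Also, $\Phi$ is invariant under $e^{it\Lambda}$.

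Along $\dot z=F(z)$ we have $\dot z_1/z_1=-\frac12+\zeta-\frac{3i}5\xi_3$. With $q:=\frac65\xi_3-2\xi_2$, this gives $\dot\zeta=-2\zeta+\xi_3+iq\zeta$ and $\dot\xi_3=(2\xi_1-1)\xi_3$. So we have a reduction with
$$
f(\xi)=\big(-2\xi_1+\xi_3-q\xi_2,\ \ -2\xi_2+q\xi_1,\ \ (2\xi_1-1)\xi_3\big).
$$
At $\xi^*=(\frac12,1,5)$ we find $q=4$, $f(\xi^*)=0$ and
$$
J=\begin{pmatrix}-2&-2&-1/5\\4&-3&3/5\\10&0&0\end{pmatrix},\qquad\det(\lambda I-J)=\lambda^3+5\lambda^2+16\lambda+18.
$$
The coefficients are positive and $5\cdot16>18$. By the Routh–Hurwitz criterion, all eigenvalues have negative real part.

On $\Phi^{-1}(\xi^*)$ we have $\|z\|^2=\xi_3/2+|\zeta|^2/4=45/16$. Hence $K\subseteq\{1\le\|z\|\le2\}$ for small $\eta_0$. Theorem 3.3 provides a nonempty open set $\mathcal O_0$ such that, for small $\varepsilon$, all DR sequences starting in $\mathcal O_0$ stay in this annulus and do not converge.

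*Step 3: cutting off.* Choose a smooth, compactly supported $\chi$ that equals $1$ for $\|s\|\le4$, and put $g:=\varepsilon\Lambda+\varepsilon^2\chi Q$. The graph of $g$ and the graph in (6) contain $0$ and coincide in $\mathbb B_4(0)$. Their projectors, and hence their DR operators, therefore agree on $\mathbb B_2(0)$. So the conclusion of Step 2 holds for $\operatorname{gra}g$.

Let $L$ be a Lipschitz constant of both $\chi Q$ and $D(\chi Q)$. Then $Dg$ is $L\varepsilon^2$-Lipschitz and its singular values are at least $\varepsilon-L\varepsilon^2$. For small $\varepsilon$ we also have
$$
\langle g(s),Dg(s)s\rangle\ge\tfrac12\varepsilon^2\|s\|^2\qquad\text{for all }s.
$$
In particular, $g$ vanishes only at $0$. By Lemma 2.3, $\operatorname{gra}g$ has reach at least $1/(L\varepsilon^2)$ and is $\varepsilon/2$-transversal to $A$ on $\mathbb R^4$. By the same lemma, each alternating projection step from a point of $A$ divides the norm by at least $1+\varepsilon^2/2$.

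Suppose that the shadows $(s_n,0)$ of a DR sequence converge. Then $Dg(s_n)^\top\rho_n=s_{n-1}-s_n\to0$ by (4). Hence $\rho_n\to0$, and the DR sequence itself converges. Consequently, the shadows of sequences starting in $\mathcal O_0$ do not converge.

*Step 4: scaling.* Put $\varepsilon:=2\sigma$, $B:=L\varepsilon^2\operatorname{gra}g$, $C:=4L$ and $\mathcal O:=4L\mathcal O_0$. All three assertions follow. $\square$

### 4.3 DR under resonance

Let $G:\mathbb R^m\to\mathbb R^m$ be smooth with $G(0)=0$, and suppose that $DG(0)$ has singular values $\omega_1,\dots,\omega_m>0$. We consider
$$
A=\mathbb R^m\times\{0\},\qquad B_\varepsilon=\operatorname{gra}(\varepsilon G). \tag{13}
$$
The principal angles between these manifolds at $0$ are $\arctan(\varepsilon\omega_j)$. Orthogonal changes of coordinates in the two factors preserve $A$, so we may assume that $DG(0)=\Lambda$. Then $V_G(z)=i\Lambda z+O(\|z\|^2)$.

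**Lemma 4.3.** *Let $N'$ be an integer with $3\le N'\le N(\omega)$. There is a real polynomial $H(z)=\|z\|^2+O(\|z\|^3)$ such that $DH(z)V_G(z)=O(\|z\|^{N'})$ as $z\to0$.*

*Proof.* We construct, for $d=3,\dots,N'$ in turn, such a polynomial with $H(\bar z)=H(z)$ and $DH\,V_G=O(\|z\|^d)$. For $d=3$, take $H=\|z\|^2$.

Suppose that $H$ has been found for some $d<N'$. Let $E=\sum c_{\alpha\beta}z^\alpha\bar z^\beta$ be the Taylor term of degree $d$ of $DH\,V_G$. Since $V_G(\bar z)=-\overline{V_G(z)}$, we have $E(\bar z)=-E(z)$. As $E$ is also real,
$$
c_{\beta\alpha}=-c_{\alpha\beta}=\overline{c_{\alpha\beta}}.
$$
In particular, $c_{\alpha\alpha}=0$.

If $\alpha\ne\beta$ and $|\alpha|+|\beta|=d$, then $\langle\alpha-\beta,\omega\rangle\ne0$. Otherwise (5) would give $|\alpha-\beta|=2$ and $d=3$, whereas $|\alpha-\beta|$ and $d$ have the same parity. We may therefore define
$$
H_d:=\sum_{\alpha\ne\beta}\frac{i\,c_{\alpha\beta}}{\langle\alpha-\beta,\omega\rangle}z^\alpha\bar z^\beta.
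$$
Its coefficients are real and symmetric in $(\alpha,\beta)$, so $H_d$ is real and $H_d(\bar z)=H_d(z)$. Moreover, $DH_d(z)(i\Lambda z)=-E(z)$. Hence $H+H_d$ has the required properties for $d+1$. $\square$

**Theorem 4.4 (the resonance law).** *Let $\omega\in(0,\infty)^m$ and $N:=N(\omega)$, and consider DR for the sets (13).*

(i) *For every $G$ as above and every integer $N'$ with $3\le N'\le N$, there is $c>0$ such that the following holds. For all $\varepsilon\in(0,1]$, every DR sequence with $\|x_0\|\le c\,\varepsilon^{1/(N'-2)}$ converges $R$-linearly to $0$.*

(ii) *If $N<\infty$, there are a polynomial map $G$ of degree $N-1$, with $G(0)=0$ and $DG(0)=\Lambda$, and a constant $C$ such that the following holds. For all small $\varepsilon$, some DR sequence does not converge and satisfies $\|x_n\|\le C\varepsilon^{1/(N-2)}$ for all $n$.*

*Proof.* (i): Take $H$ from Lemma 4.3 and let $\omega_0:=\min_j\omega_j$. Choose $r_0,C_0>0$ such that, on $\mathbb B_{r_0}(0)$,
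$$
D^2H\succeq I,\quad\tfrac12\|z\|^2\le H(z)\le2\|z\|^2,\quad\|V_G(z)\|\ge\tfrac{\omega_0}2\|z\|,\quad|DH(z)V_G(z)|\le C_0\|z\|^{N'}.
$$
Choose $c>0$ with $6c\le r_0$ and $C_0(6c)^{N'-2}\le\omega_0^2/16$. Put $r:=c\,\varepsilon^{1/(N'-2)}$ and $S:=\{z\in\mathbb B_{r_0}(0):H(z)\le2r^2\}$. Then $\mathbb B_r(0)\subseteq S\subseteq\mathbb B_{2r}(0)$.

Let $z\in S$ and $z_+\in Tz$. By Lemma 2.3(i), $\|z_+\|\le6r\le r_0$ and $z=z_+-\varepsilon V_G(z_+)$. Taylor's formula at $z_+$ gives
$$
\begin{aligned}
H(z)&\ge H(z_+)-C_0\varepsilon\|z_+\|^{N'}+\tfrac18\varepsilon^2\omega_0^2\|z_+\|^2\\
&\ge H(z_+)+\tfrac1{16}\varepsilon^2\omega_0^2\|z_+\|^2\ \ge\ \big(1+\tfrac1{32}\varepsilon^2\omega_0^2\big)H(z_+).
\end{aligned}
$$
So $z_+\in S$, and $H$ decreases geometrically along every DR sequence starting in $S$.

(ii): We take $G=\Lambda+Q$ with $Q$ homogeneous of degree $N-1$. Then
$$
B_\varepsilon=\varepsilon^{1/(N-2)}\operatorname{gra}(\varepsilon\Lambda+\varepsilon^2Q).
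$$
By Theorem 3.3(ii) and (iii), it suffices to choose $Q$ so that the averaged field has a reduction with an equilibrium of the kind required there.

*Step 1: choice of a relation.* Choose $k\in\mathbb Z^m$ with $\langle k,\omega\rangle=0$ and $|k|=N$. Call the situation *exceptional* if $N=4$ and two of the $\omega_j$ coincide. In that case, relabel so that $\omega_1=\omega_2$ and take $k=(2,-2,0,\dots,0)$.

If $k_j=0$, we let $Q_j=0$ and let $Q$ be independent of $s_j$. The sets then split as products, and DR acts on each factor separately. Starting these coordinates at zero, we may discard them. So assume that all $n_j:=|k_j|$ are positive. Put
$$
\mathcal L:=\{\ell\in\mathbb Z^m:|\ell_j|\le n_j\text{ and }\ell_j\equiv n_j\ (\mathrm{mod}\ 2)\text{ for all }j\}.
$$
Suppose that $\ell\in\mathcal L\setminus\{\pm k\}$ is orthogonal to $\omega$. Then $(k+\ell)/2$ and $(k-\ell)/2$ are nonzero integer relations whose lengths add up to $N$. By (5), both have length two and we are in the exceptional case. Thus the elements of $\mathcal L$ orthogonal to $\omega$ are $\pm k$ in the ordinary case. In the exceptional case they are, by inspection, $\pm k$ and $0$.

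*Step 2: the resonant terms.* Define
$$
M(s):=\prod_js_j^{n_j},\qquad c_N:=\frac{2^{N-1}}{N-2},\qquad Q_j(s):=-c_Nk_j\frac{M(s)}{s_j}.
$$
Write $z_j=r_je^{it_j}$, $\psi:=\langle k,t\rangle$, $\nu_j:=\operatorname{sign}k_j$ and $\vartheta_j:=\rho_j/s_j$. Differentiating $Q$ gives
$$
\bar z_jY_j=c_NM(s)(1-i\vartheta_j)\Big(n_j\sum_lk_l\vartheta_l-k_j\vartheta_j-ik_j\Big). \tag{14}
$$
This is a polynomial, homogeneous of degree $n_l$ in each pair $(s_l,\rho_l)$. It therefore equals $M(r)$ times a linear combination of the functions $e^{i\langle\ell,t\rangle}$ with $\ell\in\mathcal L$. The resonant terms of $Y_j$ correspond to the frequencies $\ell$ orthogonal to $\omega$.

The frequencies $\pm k$ are extreme in every variable. Hence the coefficient of $e^{\pm i\psi}$ is found by substituting $s_l=r_l/2$ and $\vartheta_l=\mp i\nu_l$ in (14). The factor $1-i\vartheta_j$ vanishes for $e^{i\nu_j\psi}$. For $e^{-i\nu_j\psi}$ it equals $2$, and the last factor in (14) equals $ik_j(N-2)$. In the ordinary case we conclude that
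$$
\bar z_jY_j^{\rm res}=ik_jM(r)e^{-i\nu_j\psi}=n_jM(r)\sin\psi+ik_jM(r)\cos\psi. \tag{15}
$$

In the exceptional case, the frequency $0$ also contributes. Averaging (14) over $t_1$ and $t_2$ gives $-4ir_1^2r_2^2$ for $j=1$ and $4ir_1^2r_2^2$ for $j=2$. In this case we add $\frac{16}3(s_1^3,-s_2^3)$ to $Q$. By (8), the total correction to (15) becomes $4ir_j^2(r_1^2-r_2^2)$ for both $j$. This adds the same quantity to $\dot t_1$ and $\dot t_2$, so it affects neither $r$ nor $\psi=2(t_1-t_2)$.

*Step 3: the equilibrium.* Let $U$ be the set where all $r_j>0$ and $\sin\psi>0$. Let $\Phi:=(r,\psi)$, with $\psi$ reduced modulo $2\pi$ to $(0,\pi)$. This is an invariant submersion onto $(0,\infty)^m\times(0,\pi)$, and compact sets have compact preimages. Since $\bar z_j\dot z_j=r_j\dot r_j+ir_j^2\dot t_j$, in both cases we obtain a reduction whose field is
$$
\dot r_j=\frac{n_jM(r)}{r_j}\sin\psi-\frac{\omega_j^2}2r_j,\qquad\dot\psi=M(r)\cos\psi\sum_j\frac{n_j^2}{r_j^2}.
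$$
Put $r_j^*:=\sqrt{2n_j\mu}/\omega_j$. Then $M(r^*)$ is a positive multiple of $\mu^{N/2}$. As $N>2$, we can choose $\mu>0$ so that $M(r^*)=\mu$. With this choice, $(r^*,\pi/2)$ is an equilibrium.

The Jacobian there is block diagonal. Its $\psi$-entry is $-\mu\sum_jn_j^2/(r_j^*)^2<0$, and its $r$-block is
$$
\Lambda\big(\tfrac12hh^\top-I\big)\Lambda,\qquad h:=(\sqrt{n_1},\dots,\sqrt{n_m})^\top.
$$
The middle matrix has the simple eigenvalue $N/2-1>0$, and its other eigenvalues equal $-1$. So the Jacobian is symmetric and, by Sylvester's law of inertia, invertible with exactly one positive eigenvalue. Theorem 3.3 now applies. $\square$

## 5 Remarks and examples

**Example 5.1 (two principal angles).** Let $m=2$. If $\omega_2/\omega_1=p/q\ne1$ in lowest terms, then $N=p+q$. If $\omega_1=\omega_2$, then $N=4$. Theorem 4.4 gives the following orders for the radius of convergence of (13), in the worst case over $G$.

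| $\omega_2/\omega_1$ | $2$ | $1$ or $3$ | $3/2$ or $4$ | $p/q\ne1$ | irrational |
|---|---|---|---|---|---|
| radius | $\varepsilon$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/(p+q-2)}$ | above every positive power of $\varepsilon$ |

Alternating projections show no such dependence. Near $0$ we have $\langle G(s),DG(s)s\rangle\ge\frac12\omega_0^2\|s\|^2$. By Lemma 2.3(ii), they converge from a ball that does not depend on $\varepsilon$.

**Example 5.2 (bounds on higher derivatives do not help).** Apply the construction in Theorem 4.4(ii) with $\omega=(1,2)$ and $k=(2,-1)$, and dilate by $\varepsilon$. The second set becomes the graph of
$$
s\mapsto\big(\varepsilon s_1-8s_1s_2,\ 2\varepsilon s_2+4s_1^2\big).
$$
The second derivatives of this map do not depend on $\varepsilon$, and its higher derivatives vanish. The graph is $\varepsilon/2$-transversal to $A$ on a ball with radius of order $\varepsilon$. Nevertheless, for small $\varepsilon$ there is a nonconvergent DR sequence within $O(\varepsilon^2)$ of the origin.

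**Remark 5.3 (a line and a curve).** For $m=1$, the function $H=\rho^2+2\int_0^sG/G'$ satisfies $DH\,V_G=0$ near $0$. It is, up to scaling, the Lyapunov function of [3, 7]. With this $H$, the proof of Theorem 4.4(i) gives a radius independent of $\varepsilon$. So the shrinking described in Theorem 4.4(ii) cannot be observed for a line and a smooth curve in the plane.

**Remark 5.4 (scope of the lower bound).** Exchanging the two sets does not remove the failure in Theorem 4.2. Since $A$ is a subspace, the linear isometry $2P_A-\operatorname{Id}$ conjugates the two DR operators. Multiplying both sets by $\mathbb R^{d-4}$ shows that the order $\tau\sigma^2$ in Theorem 4.1 is optimal in every dimension $d\ge4$. The numerical constants in Theorem 4.1 have not been optimized, and we have not determined the optimal order for general sets of positive reach in dimensions two and three.
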